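# Ranking Large Language Models via Learned Agreement Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankings of large language models (LLMs) often rest on repeated pairwise judgments that disagree with one another. A recent theorem shows that discarding comparisons with less than about two-thirds agreement minimizes the limiting error of a truncated Bradley–Terry fit. It assumes a fixed number of models, vanishing score gaps, and one particular judge distribution. We give a finite-sample formula for this error that allows any number $n$ of models, nonvanishing gaps, and a general class of judges. We then compare truncation with all ranking rules. In the original model with $K$ repetitions, every threshold has efficiency at most $8/9+O(K^{-2})$, and the best threshold can lose a factor of order $\log K$. To remove this loss, we learn from the comparisons how much each vote pattern should count. For fixed $K$, the resulting rule comes within $O(n^{-1/4})$ of the best risk attainable with a known judge, uniformly over the scores and the number of prompts. We prove that no rule improves this rate.

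## 1 Introduction

Large language models (LLMs) are routinely compared on tasks that have no reference answer. A common solution is to show a judge two responses and ask which is better (Zheng et al., 2023; Chiang et al., 2024). The verdicts are then aggregated, usually with the Bradley–Terry (BT) model (Bradley & Terry, 1952). When the judge is itself an LLM, each comparison can be repeated, and a 19–1 vote appears to deserve more trust than an 11–9 vote. This raises the question of how agreement should enter the ranking.

Anonymous (2026) proposes truncation: keep a comparison if at least $h$ of its $K$ calls agree, and fit BT scores to the retained majority outcomes. Their Theorem 1 computes the limiting Kendall risk and shows that it is minimized at $h^\star=\lfloor(2K+3)/3\rfloor$. In that limit, the number $m$ of prompts grows, the score gaps shrink as $m^{-1/2}$, and $K$ and the number $n$ of models stay fixed. The judge's win probability follows a linearly tilted uniform density.

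However, the result leaves three questions open. It does not describe the risk when there are many models or some gaps are large. It compares thresholds only with one another. Finally, its recommendation depends on a judge distribution that an evaluator does not know. Theorem 1 below extends the risk formula to these regimes. Theorem 2 and Corollary 3 measure what truncation loses against the best rule. Theorem 4 determines the cost of not knowing the judge.

### 1.1 Our Contributions and Paper Organization

- **Method.** We estimate the reliability of each vote pattern from its concordance with the other comparisons and use the estimates in a concave likelihood. No reference ranking or threshold is required.
- **Theory of truncation.** We determine the risk of truncated BT up to a relative error that vanishes as $nm\to\infty$ and a superpolynomially small additive term. The earlier theorem is a limiting case. For large $K$, the best threshold can approach any value between $2/3$ and $1$, and no threshold has efficiency above $8/9+O(K^{-2})$.
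- **Theory of adaptation.** For fixed $K\ge3$, the minimax excess risk caused by an unknown judge has order $n^{-1/4}$, and our method attains it. Adding models reduces this worst-case cost, whereas adding prompts does not.

The estimators are defined in Section 2 and analyzed in Section 3. Section 4 evaluates the formulas in examples, and the appendices contain the proofs.

### 1.2 Related Work

**LLM-as-a-judge.** The closest work is Anonymous (2026), whose estimator, risk, and statistical model are our starting point. Huang et al. (2026) filter comparison graphs by their structural consistency. Xu et al. (2026) and Qian et al. (2026) learn one reliability parameter per judge without reference labels, and the former prove asymptotic normality for fixed scores and a fixed number of models. Our adaptation bounds are uniform over scores, including those too close for the reliabilities to be estimated.

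**Repeated and graded labels.** Cheng et al. (2022) show that majority labels can be less efficient than full label sets in classification. Xu et al. (2025) give an ordinal comparison model in which binarization improves the counting algorithm. The best treatment of a vote pattern therefore depends on the judge. The constant $8/9$ is classical as the efficiency of fitting a line from the outer thirds of an equally spaced design (Bartlett, 1949). We show that it bounds the efficiency of truncation at every signal strength. Our reliability estimate follows the crowdsourcing idea of scoring an answer against the remaining answers (Karger et al., 2014).

**Statistical methods for pairwise comparisons.** Chen et al. (2022) find the minimax Kendall risk in the BT model for regularly spaced scores, up to constant factors or to first order in the exponent. They allow sparse graphs and unbounded score ranges, which we do not. Our benchmark uses their device of swapping two scores, together with the classical invariance argument for ranking (Eaton, 1967). Gao et al. (2023) and Han et al. (2024; 2026) give distributional results for likelihood estimators in specified comparison models. Here the truncated BT likelihood is misspecified, and the likelihood of our method is learned. We adapt the leave-one-out analysis of Chen et al. (2019) and its leave-two-out form in Gao et al. (2023). Our sign identity extends an argument of Zermelo (1929); see also Szczecinski (2026). The adaptation lower bound uses the second moment method (Ingster & Suslina, 2003), and the scale $n^{-1/4}$ is familiar from weakly separated mixtures (Wu & Zhou, 2021).

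## 2 Methods: Comparison Records, Truncation, and Learned Weights

Each pair among $n\ge2$ models is compared on $m\ge1$ prompts, and we write $N=nm$. The unit $(s,i,j)$ produces a *record* $X_{sij}\in\mathcal X$, such as its win, tie, and loss counts. Exchanging the two models turns a record $x$ into a reversed record $-x$, so $X_{sji}=-X_{sij}$. The words even and odd refer to this reversal.

Choose an even weight $W:\mathcal X\to[0,1]$ and an odd outcome $Z$ with $|Z|\le W$. The weighted BT estimator maximizes

$$
G(\theta)=\sum_{s}\sum_{i<j}\ell(X_{sij},\theta_i-\theta_j)-\frac\lambda2\|\theta\|_2^2,\qquad \lambda>0, \tag{1}
$$

with

$$
\ell(x,u)=\tfrac12Z(x)u-W(x)\log\{2\cosh(u/2)\}. \tag{2}
$$

The maximizer is unique and centered. Models are sorted by fitted score, with ties broken uniformly. For truncation, $W$ indicates retention and $Z$ is $W$ times the modal outcome. The Dense Vote, Full Vote, and Agree-Wt baselines of Anonymous (2026) also have this form.

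Our method applies when $\mathcal X$ is finite. Let $\mathcal X_+$ be the set of records that favor the first model. It contains one member of each pair $\{x,-x\}$ with $x\ne-x$. The method has three steps.

1. Compute the net wins $B_i=\sum_s\sum_{k\ne i}(\mathbf 1\{X_{sik}\in\mathcal X_+\}-\mathbf 1\{X_{ski}\in\mathcal X_+\})$.
2. For $x\in\mathcal X_+$, let $A(x)$ be the average of $B_i-B_j-2$ over the ordered triples $(s,i,j)$ with $X_{sij}=x$, or zero if there are none. Subtracting $2$ removes the unit's own contribution. Set
$$
\widehat g(x)=\frac1n\left\lceil\frac{n\,A(x)_+}{\max_{y\in\mathcal X_+}A(y)_+}\right\rceil, \tag{3}
$$
with $\widehat g=1$ on $\mathcal X_+$ if the denominator vanishes. Extend $\widehat g$ to an odd function.
3. Maximize (1) with $\lambda=1$ and $\ell(x,u)=\log\{1+u\widehat g(x)\}$, and sort the scores.

The logarithm of a nonpositive number is $-\infty$, so the last step is a strictly concave problem. We denote this rule by $\widehat{\mathcal A}$.

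## 3 Theoretical Analysis: Truncation and Optimal Ranking

A *judge* is a pair $(\mu,g)$, where $\mu$ is a reversal-invariant distribution on $\mathcal X$ and $g:\mathcal X\to[-1,1]$ is odd. Put $\rho=\int g^2d\mu$ and assume $\rho>0$. Let $\beta$ be a centered vector of distinct scores with range $\Delta=\max_{i,j}|\beta_i-\beta_j|$. The records with $i<j$ are independent, and

$$
X_{sij}\sim P_{\beta_i-\beta_j},\qquad dP_u=(1+ug)\,d\mu. \tag{4}
$$

Equivalently, a hidden verdict favors $i$ with probability $(1+\beta_i-\beta_j)/2$, and the record is an arbitrary noisy report of that verdict that respects reversal. This permits ties, dependent calls within a unit, and continuous token probabilities. For some $\kappa\in(0,1/3]$, we assume

$$
\Delta\le1,\qquad \Delta\|g\|_\infty\le1-\kappa. \tag{5}
$$

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\kappa$.

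The model of Anonymous (2026) is the following *binomial judge*. Draw $Q$ from the density $1+u(2q-1)$, draw $U\sim\mathrm{Binomial}(K,Q)$, and record the margin $x=2U-K$. At $u=0$, $U$ is uniform and $Q\mid U\sim\mathrm{Beta}(U+1,K-U+1)$. Hence, as in their Lemma 2, (4) holds with

$$
\mu\text{ uniform},\qquad g(x)=\frac{x}{K+2},\qquad \rho=\frac{K}{3(K+2)}.
$$

Our $\beta$ is their $\delta\theta^\star$. For fixed $K$, condition (5) covers their entire parameter range $\Delta\le1$. When $\Delta\le1-\kappa$, it holds uniformly in $K$.

Let $\mathcal R(\mathcal A;\beta)$ be the expected fraction of pairs misordered by a rule $\mathcal A$. For positive numbers $J=(J_1,\dots,J_n)$, define

$$
F(J)=\binom n2^{-1}\sum_{\beta_i>\beta_j}\Phi\Big(-(\beta_i-\beta_j)\sqrt{NJ_i/2}\Big), \tag{6}
$$

where $\Phi$ is the standard normal distribution function. Multiplying every $J_i$ by a factor has the same effect on (6) as multiplying the number of prompts by that factor.

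For the weighted BT estimator, put $r=\int W\,d\mu>0$, $a=\int Zg\,d\mu$, and $\alpha=a/r$. Let $\bar\theta$ be the centered solution of

$$
\sum_{k=1}^nT_{ik}=n\alpha\beta_i\quad(1\le i\le n),\qquad T_{ik}=\tanh\frac{\bar\theta_i-\bar\theta_k}{2}. \tag{7}
$$

Appendix A shows that this solution exists, is unique, and satisfies $|T_{ik}|\le\alpha\Delta$ when $a>0$. Writing $\operatorname{Var}_u$ for the variance under $P_u$, define

$$
v_{ik}=\operatorname{Var}_{\beta_i-\beta_k}(Z-T_{ik}W),\qquad J_i=\frac{a^2}{n^{-1}\sum_{k=1}^nv_{ik}}. \tag{8}
$$

**Theorem 1** (The BT ranking error at finite sample sizes)**.** *Assume (4), (5), and $\min\{a,\int Z^2d\mu\}\ge\kappa r$. Let $M=Nr$ and $0<\lambda\le\sqrt M$. For every $L$ with $\log(2n)\le L\le cM^{1/3}$, the risk $\mathcal R$ of the weighted BT estimator satisfies*

$$
|\mathcal R-F(J)|\le\frac{CL^{3/2}}{\sqrt M}F(J)+e^{-L}. \tag{9}
$$

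No spacing condition is imposed on the scores. For the binomial judge, every cutoff $h>K/2$ satisfies the assumption on $(Z,W)$. With $K$ and $\lambda$ fixed, taking $L=N^{1/4}$ gives $\mathcal R=(1+o(1))F(J)+O(e^{-N^{1/4}})$ whenever $nm\to\infty$, even if $m=1$.

To assess truncation, we need the best possible risk. Define

$$
\mathcal R^\star(\beta)=\inf_{\mathcal A}\max_{\pi}\mathcal R(\mathcal A;\beta\circ\pi),
$$

where $\pi$ ranges over permutations. The infimum includes randomized rules that know the judge and the score values, and lack only their assignment to models. Let

$$
I(u)=\int\frac{g^2}{1+ug}\,d\mu,\qquad J_i^\star=\frac1n\sum_{k=1}^nI(\beta_i-\beta_k).
$$

**Theorem 2** (The optimal error for a known judge)**.** *Assume (4) and (5). Let $M=N\rho$ and $\log(2n)\le L\le cM^{1/3}$. Then (9) holds with $J=J^\star$ for $\mathcal R=\mathcal R^\star(\beta)$. It also holds with $J=J^\star$ for the risk of the estimator (1) with $\lambda=1$ and $\ell=\log(1+ug)$.*

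**Corollary 3** (The cost of truncation)**.** *Consider the binomial judge with $K\ge3$ and $\Delta\le1$. For an integer $K/2<h\le K$, write $J_i(h)$ for (8) at cutoff $h$. Put $t_h=h/(K+1)$ and $\omega_i=n^{-1}\sum_k(\beta_i-\beta_k)^2$. The constants below are absolute.*

*(a) We have $r=2(1-t_h)$, $\alpha=h/(K+2)$, and*

$$
J_i(h)=\frac{r\alpha^2}{1-\alpha^2\omega_i+(1-r)\,n^{-1}\sum_k\{\alpha(\beta_i-\beta_k)-T_{ik}\}^2}. \tag{10}
$$

*(b) For all $\beta$, $i$, and $h$,*

$$
J_i(h)<J_i^\star,\qquad J_i(h)\le\Big(\frac89+\frac{C}{K^2}\Big)J_i^\star,\qquad J_i(h^\star)\ge\frac{c}{\log K}J_i^\star.
$$

*(c) Fix $n\ge3$ and $\Delta_0\in(0,1]$, and put $\omega=\Delta_0^2(n-2)/n$. Let $m\to\infty$ with $\beta_1-\beta_2=m^{-1/2}$, all other gaps at least $m^{-1/4}$, and $\beta_1-\beta_k\to\Delta_0$ for $k\ge3$. The risk at cutoff $h$ and the optimal risk tend to $\binom n2^{-1}\Phi(-\sqrt{nJ/2})$ with, respectively,*

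$$
J=\frac{r\alpha^2}{1-\omega\alpha^2}\qquad\text{and}\qquad J=\frac2nI(0)+\frac{n-2}{n}I(\Delta_0). \tag{11}
$$

*As $K\to\infty$, the best threshold $h/K$ tends to the root of $\omega t^3-3t+2=0$ in $(2/3,1)$, and every point of this interval arises for some $n$ and $\Delta_0$. If $\Delta_0=1$, the second value in (11) is at least $\frac{n-2}n(\frac12\log K-1)$ times the first, for every $h$.*

When $\Delta\to0$, (10) gives $J_i(h)=r\alpha^2(1+O(\Delta^2))$. For $\beta=\theta^\star/\sqrt m$, the argument of $\Phi$ in (6) therefore tends to

$$
-\frac{K+1}{K+2}\sqrt n\,|\theta_i^\star-\theta_j^\star|\,t_h\sqrt{1-t_h}.
$$

This is the limit in Theorem 1 of Anonymous (2026). In the same regime, $J_i(h^\star)/J_i^\star$ approaches $8/9$ as $K\to\infty$, so that constant is sharp. Full Vote, with $W=1$ and $Z=x/K$, has $J_i=\rho/(1-\rho\omega_i)$. It is optimal in this limit and beats every threshold there.

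The optimal likelihood depends on $g$, so we now let the judge be unknown. Let $\mathcal J_\kappa$ consist of the judges on a finite record space with $\mu(x)\ge\kappa$ and $g(x)\ge0$ for all $x\in\mathcal X_+$. Reliability need not increase with agreement. The *cubic judge* is defined like the binomial judge, with density $1+u(2q-1)^3$ for $Q$. For $K\ge3$, both belong to $\mathcal J_{1/(K+1)}$.

**Theorem 4** (The cost of an unknown judge)**.**

*(a) For all $n\ge2$ and $m\ge1$, every judge in $\mathcal J_\kappa$, and every $\beta$ satisfying (5),*

$$
\mathcal R(\widehat{\mathcal A};\beta)\le(1+Cn^{-1/4})\,\mathcal R^\star(\beta)+C\exp(-n^{1/6}).
$$

*(b) Fix $K\ge3$. There are $c,N_0>0$, depending only on $K$, with the following property. If $n\ge2$ and $nm\ge N_0$, then for every rule $\mathcal A$ there are a judge, either binomial or cubic, and scores with $\Delta\le1/2$ such that*

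$$
\mathcal R(\mathcal A;\beta)\ge\mathcal R^\star(\beta)+cn^{-1/4}.
$$

Thus the minimax excess risk has order $n^{-1/4}$, with no logarithmic gap. The difficult instances in (b) have gaps of order $m^{-1/2}n^{-3/4}$. In particular, with fixed $n$ and gaps of order $m^{-1/2}$, no use of cross-validation or other tuning can be optimal for both judges. When $m\|\beta\|_2^2\ge1$, the proof of (a) gives the smaller excess $O(n^{-1/2}\log^{3/2}n)$.

The proofs are given in Appendices A–D. We express the sign of a fitted score difference through an exact contrast between two models. Leaving out both models reduces this contrast to an independent sum, to which a moderate deviation theorem applies. For Theorem 4, an exact formula for the excess risk shows that errors in $\widehat g$ cost little when the signal is too weak to estimate $g$.

## 4 Numerical Examples

The values in this section are evaluations of the formulas above; we report no new LLM experiments. In the synthetic setting of Anonymous (2026), $n=10$, $K=24$, and $\theta^\star$ is equally spaced on $[-1.5,1.5]$. The best threshold has limiting risk $0.139$, while the optimal limiting risk is $0.130$. Table 1 uses the dimensions of their LLM study.

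*Table 1: The binomial judge with $n=K=20$.*

| Scores | Best $h$ | $J_1(h)$ | $J_1^\star$ | Efficiency |
|---|---|---|---|---|
| Vanishing gaps | 14 | 0.270 | 0.303 | 0.89 |
| Corollary 3(c), $\Delta_0=1$ | 17 | 0.492 | 0.849 | 0.58 |

Like the earlier main theorem, our results assume a complete graph, independent units, and a law that is linear in the score gap. They do not give the exact order of risks below the additive term in (9). The constants in Theorem 4 depend on $K$ through $\kappa$.

## A Proof of Theorem 1

We first reduce the fitted order of a pair to the sign of an independent sum, and then estimate the tail of that sum. Fix $L\ge\log(2n)$. An event holds *with high probability* (w.h.p.) if its failure probability is at most $e^{-C_0L}$, where $C_0$ can be made any prescribed constant by adjusting the other constants. This property survives intersections of $(2n)^{O(1)}$ events. Constants in the hypotheses of a lemma may be any functions of $\kappa$, and "sufficiently small" is relative to them.

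**Probability tools.** We use three published inequalities.

- If $\xi_l\in\mathbb R^n$ are independent and centered, $\|\xi_l\|_2\le b$, and $\sum\mathbb E\|\xi_l\|_2^2\le v$, then $\mathbb P[\|\sum\xi_l\|_2\ge t]\le(n+1)\exp\{-t^2/(2v+2bt/3)\}$ (Tropp, 2012, Theorem 1.6). We call this Bernstein's inequality; for scalars the prefactor is $2$.
- Consider a sum of independent positive semidefinite matrices of dimension at most $n$, each of norm at most $2$. If its mean has smallest eigenvalue at least $v$, then the sum has smallest eigenvalue at least $v/2$, except with probability $ne^{-v/16}$ (Tropp, 2012, Theorem 1.1).
- If independent centered variables satisfy $|\xi_l|\le\eta\le1$ and $\sum\mathbb E\xi_l^2=1$, then
$$
\mathbb P\Big[\sum\xi_l\le x\Big]=\Phi(x)\{1+O((1+|x|^3)\eta)\}\qquad\text{for }|x|^3\eta\le1. \tag{12}
$$
This is the bounded case of Chen et al. (2013, Proposition 4.5), applied to the sum and its negative.

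**Contrasts.** Fix $i\ne j$ and put $\gamma=\beta_i-\beta_j$. For functions $f=(f_k)_{k\ne i}$ with $f_j$ odd, define

$$
\mathsf D[f]=\sum_s\Big\{2f_j(X_{sij})+\sum_{k\ne i,j}\big(f_k(X_{sik})-f_k(X_{sjk})\big)\Big\}.
$$

When $f$ is a single function, all $f_k$ equal it. By (4),

$$
\mathbb E\,\mathsf D[f]=m\gamma\int g\Big(2f_j+\sum_{k\ne i,j}f_k\Big)d\mu. \tag{13}
$$

Let $w:\mathcal X\to[0,1]$ be even, with $M=N\int w\,d\mu\ge L$. If $|f_k|\le qw$ for all $k$, then (13) and Bernstein's inequality give

$$
\mathbb E\,\mathsf D[f]^2\le Cq^2(M+M^2\gamma^2),\qquad |\mathsf D[f]|\le Cq(\sqrt{ML}+M|\gamma|)\ \text{ w.h.p.} \tag{14}
$$

Call $\ell$ *regular with range $b\le C$ and weight $w$* if it is concave in $u$, satisfies $\ell(-x,-u)=\ell(x,u)$, and its derivative $\psi=\partial_u\ell$ obeys

$$
\psi^2\le Cw,\qquad cw\le-\psi'\le Cw,\qquad |\psi''|\le Cw\qquad\text{for }|u|\le b+\kappa/2. \tag{15}
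$$

The BT criterion (2) has $\psi=\{Z-W\tanh(u/2)\}/2$ and is regular with $w=W$ for any bounded $b$. The criterion $\log(1+ug)$ has $\psi=g/(1+ug)$ and $\psi'=-\psi^2$. Under (5), it is regular with $w=g^2$ and $b=\Delta$.

Let $D(\theta)$ denote $\mathsf D[f]$ with $f_j=\psi(\cdot,0)$ and $f_k=\psi(\cdot,\theta_i-\theta_k)$ for $k\ne i,j$.

**Lemma 5** (The sign of a fitted difference)**.** *Let $\ell$ be regular, let $M=N\int w\,d\mu$, and let $\varepsilon\ge\sqrt{L/M}$ be sufficiently small. Suppose that a deterministic centered vector $\bar\theta$ has range at most $b$ and $\|\mathbb E\nabla G(\bar\theta)\|_\infty\le C\varepsilon M$. Then w.h.p. the maximizer $\widehat\theta$ of (1) satisfies*

$$
\operatorname{sign}(\widehat\theta_i-\widehat\theta_j)=\operatorname{sign}\{D(\bar\theta)+\xi\}\quad\text{for some}\quad|\xi|\le C\varepsilon(\sqrt{ML}+M|\gamma|).
$$

*Proof.* Extend $\psi$ by its tangent lines outside $|u|\le b+\kappa/2$. On all of $\mathbb R$, we then have $cw\le-\psi'\le Cw$ and $|\psi|\le C(1+|u|)\sqrt w$, and $\psi'$ is $Cw$-Lipschitz. We work with this modified objective and show that its maximizer is within $C\varepsilon$ of $\bar\theta$ in every coordinate. For small $\varepsilon$, that point is stationary for the original strictly concave objective, so the two maximizers coincide. Put $\varepsilon_0=\sqrt{L/M}$.

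*Step 1: localization.* Let $e_k$ be the coordinate vectors. Since $w$ is even, the matrix $\sum_s\sum_{k<l}w(X_{skl})(e_k-e_l)(e_k-e_l)^\top$ has mean equal to $M$ times the identity on the centered subspace. Its smallest eigenvalue there is at least $M/2$ w.h.p. Strong concavity then gives

$$
\|\widehat\theta-\theta\|_2\le C\|\nabla G(\theta)\|_2/M\qquad\text{for all centered }\theta. \tag{16}
$$

By Bernstein's inequality, w.h.p. $\sum_s\sum_{l\ne k}w(X_{skl})\le CM$ for all $k$, and $\|\nabla G(\bar\theta)\|_\infty\le C\varepsilon M$. Thus $\|\widehat\theta-\bar\theta\|_2\le C\varepsilon\sqrt n$.

For each two-element set $\mathcal I$ of models, replace every term of $G$ whose unit involves a model in $\mathcal I$ by its expectation. Let $\theta^{\mathcal I}$ maximize the resulting objective. It is centered and independent of the replaced units. Conditional on $\theta^{\mathcal I}$, the vector $\nabla G(\theta^{\mathcal I})$ is the sum of the independent centered gradients of those units. After division by $1+\|\theta^{\mathcal I}\|_\infty$, they have norm at most $C$ and total second moment at most $CM$. Bernstein's inequality and (16) yield, w.h.p. for all $\mathcal I$,

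$$
\|\widehat\theta-\theta^{\mathcal I}\|_2\le C\varepsilon_0(1+\|\theta^{\mathcal I}\|_\infty). \tag{17}
$$

Let $d$ be the maximum of the left side over $\mathcal I$. Fix $k\in\mathcal I$ and put $y=\theta^{\mathcal I}-\bar\theta$. The $k$th partial derivative of the function $\mathbb EG$ vanishes at $\theta^{\mathcal I}$. By the mean value theorem,

$$
\Big|\lambda y_k+\sum_{l\ne k}h_l(y_k-y_l)\Big|\le C\varepsilon M,\qquad cM/n\le h_l\le CM/n.
$$

Hence $|y_k|\le C\varepsilon+C\|y\|_2/\sqrt n\le C(\varepsilon+d)$. Every $k$ belongs to some $\mathcal I$, so $\|\widehat\theta-\bar\theta\|_\infty$ and all $\|\theta^{\mathcal I}-\bar\theta\|_\infty$ are at most $C(\varepsilon+d)$. Substitution in (17) gives $d\le C\varepsilon_0(1+d)$. Since $\varepsilon_0$ is small,

$$
d\le C\varepsilon_0,\qquad \|\widehat\theta-\bar\theta\|_\infty+\max_{\mathcal I}\|\theta^{\mathcal I}-\bar\theta\|_\infty\le C\varepsilon. \tag{18}
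$$

*Step 2: an exact sign identity.* Put $\Psi_{kl}(u)=\sum_s\psi(X_{skl},u)$ and $t=\widehat\theta_i-\widehat\theta_j$. Subtract the stationarity equations for $i$ and $j$, and use $\Psi_{ji}(-t)=-\Psi_{ij}(t)$. This gives

$$
D(\widehat\theta)=\lambda t+2\{\Psi_{ij}(0)-\Psi_{ij}(t)\}+\sum_{k\ne i,j}\{\Psi_{jk}(\widehat\theta_j-\widehat\theta_k)-\Psi_{jk}(\widehat\theta_j-\widehat\theta_k+t)\}.
$$

Each $\Psi_{kl}$ is nonincreasing and $\lambda>0$. Therefore $D(\widehat\theta)$ has the sign of $t$.

*Step 3: replacing the fitted scores.* Take $\mathcal I=\{i,j\}$ and $u_k=\theta_i^{\mathcal I}-\theta_k^{\mathcal I}$. Taylor's theorem and the bound on the sums of $w$ give

$$
D(\widehat\theta)-D(\theta^{\mathcal I})=\Big\langle\sum_{k\ne i,j}\{\Psi'_{ik}(u_k)-\Psi'_{jk}(u_k)\}(e_i-e_k),\ \widehat\theta-\theta^{\mathcal I}\Big\rangle+O(Md^2).
$$

Conditional on $\theta^{\mathcal I}$, the mean of the first vector has norm at most $CM|\gamma|$ by (4). Its deviation from that mean is at most $C\sqrt{ML}$ w.h.p. By (18), the right side is $O(\varepsilon_0(\sqrt{ML}+M|\gamma|))$.

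Finally, $D(\theta^{\mathcal I})-D(\bar\theta)$ is a contrast with $|f_k|\le C\|\theta^{\mathcal I}-\bar\theta\|_\infty w$. Apply (14) conditionally on $\theta^{\mathcal I}$, and then use (18). □

**Lemma 6** (From signs to error probabilities)**.** *Let $0<\gamma\le1$ and $\varepsilon\ge\sqrt{L/M}$, with $\varepsilon L$ sufficiently small. Let $D$ be a sum of independent variables bounded by $C$, with*

$$
\mathbb ED\ge cM\gamma,\qquad \mathbb ED=\Gamma\gamma+O(M\gamma^2),\qquad \operatorname{Var}D=V+O(M\gamma),
$$

*where $\Gamma,V\in[cM,CM]$. Suppose that w.h.p. a variable $Y$ has the sign of $D+\xi$ for some $|\xi|\le t=C\varepsilon(\sqrt{ML}+M\gamma)$. Put $z=\Gamma\gamma/\sqrt V$. Then $\mathbb P[Y<0]$ and $\mathbb P[Y\le0]$ both differ from $\Phi(-z)$ by at most $C\varepsilon L\,\Phi(-z)+e^{-L}$.*

*Proof.* Up to an error $e^{-2L}$, both probabilities lie between $\mathbb P[D\le-2t]$ and $\mathbb P[D\le t]$.

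Suppose $\gamma>C_1\sqrt{L/M}$, with $C_1\ge1$. Then $t\le\mathbb ED/2$ for small $\varepsilon$, and Bernstein's inequality gives $\mathbb P[D\le t]\le2e^{-cM\gamma^2}$. Also $\Phi(-z)\le e^{-cM\gamma^2}$. Both bounds are below $e^{-2L}$ for a large constant $C_1$.

Otherwise $\gamma\le C_1\varepsilon$ and $z\le C\sqrt L$. After standardizing $D$, both cutoffs equal $-z+O(\varepsilon\sqrt L)$. Formula (12) applies with relative error $O(L^{3/2}/\sqrt M)=O(\varepsilon L)$. Since $\Phi'(x)/\Phi(x)\le1+|x|$, moving either cutoff to $-z$ changes $\Phi$ by a factor $1+O(\varepsilon L)$. □

*Proof of Theorem 1.* Equation (7) is the stationarity condition for

$$
\sum_{i<k}\Big\{2\log\cosh\frac{\theta_i-\theta_k}{2}-\alpha(\beta_i-\beta_k)(\theta_i-\theta_k)\Big\}.
$$

This function is strictly convex on the centered subspace. It is coercive there because $|\alpha|\Delta\le\|g\|_\infty\Delta\le1-\kappa$. Hence $\bar\theta$ exists and is unique.

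Let $p$ and $q$ index its largest and smallest coordinates. Subadditivity of $\tanh$ on $[0,\infty)$ gives

$$
nT_{pq}\le\sum_k(T_{pk}+T_{kq})=n\alpha(\beta_p-\beta_q).
$$

Thus all $|T_{ik}|\le\alpha\Delta\le1-\kappa$, and $\bar\theta$ has bounded range. Now fix a pair with $\gamma=\beta_i-\beta_j>0$. In the identity $\sum_k(T_{ik}-T_{jk})=n\alpha\gamma$, each summand is $\bar\theta_i-\bar\theta_j$ times a number at least $\kappa/2$. It follows that $|T_{ij}|\le C\gamma$.

By (7), $\mathbb E\nabla G(\bar\theta)=-\lambda\bar\theta$, so Lemma 5 applies with $\varepsilon=\sqrt{L/M}$. For $D=2D(\bar\theta)$, formula (13) gives $\mathbb ED=Na\gamma$. Independence gives

$$
\operatorname{Var}D=m\Big[4\operatorname{Var}_\gamma Z+\sum_{k\ne i,j}\big\{v_{ik}+\operatorname{Var}_{\beta_j-\beta_k}(Z-T_{ik}W)\big\}\Big]=2m\sum_{k=1}^nv_{ik}+O(M\gamma).
$$

Here we used $|T_{ij}|\le C\gamma$ and the following consequence of (4):

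$$
|\operatorname{Var}_uf-\operatorname{Var}_{u'}f|\le C|u-u'|\int f^2d\mu. \tag{19}
$$

The densities in (4) are at least $\kappa$, and odd and even functions are uncorrelated under $\mu$. Hence $\kappa^2r\le\kappa\int Z^2d\mu\le v_{ik}\le Cr$. Lemma 6 applies with $\Gamma=Na$ and $V=2m\sum_kv_{ik}$, for which $z=\gamma\sqrt{NJ_i/2}$. Averaging over pairs proves (9). □

## B Proof of Theorem 2

A rule is *equivariant* if relabeling the data relabels its output in distribution. Any rule can be made equivariant by applying a uniform random relabeling and undoing it afterward. The new risk is the average of the old risks over relabelings. It therefore suffices to prove lower bounds for equivariant rules.

Fix $i\ne j$, and let $\beta'$ be $\beta$ with these two coordinates exchanged. Put

$$
\Lambda=\log\frac{d\mathbb P_\beta}{d\mathbb P_{\beta'}},\qquad e_{ij}=\mathbb P_\beta[\Lambda<0]+\tfrac12\mathbb P_\beta[\Lambda=0].
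$$

The likelihood favors placing $i$ above $j$ when $\Lambda/\gamma>0$, and the reverse when $\Lambda/\gamma<0$. Let $\mathcal D$ be the event that the rule contradicts this preference.

**Lemma 7** (Exact excess error)**.** *For every equivariant rule,*

$$
\mathbb P_\beta[i,j\text{ are misordered}]=e_{ij}+\mathbb E_\beta\big[\tanh(|\Lambda|/2)\,\mathbf 1_{\mathcal D}\big].
$$

*Proof.* Let $\varphi$ be the conditional probability of misordering given the data, and let $H=\varphi-\mathbf 1\{\Lambda<0\}-\frac12\mathbf 1\{\Lambda=0\}$. Exchanging the labels $i,j$ sends $\mathbb P_\beta$ to $\mathbb P_{\beta'}$ and changes the signs of both $H$ and $\Lambda$. Hence

$$
\mathbb E_\beta H=\frac12\int H\,d(\mathbb P_\beta-\mathbb P_{\beta'})=\frac12\int H\tanh(\Lambda/2)\,d(\mathbb P_\beta+\mathbb P_{\beta'})=\mathbb E_\beta[H\tanh(\Lambda/2)].
$$

Separating $\Lambda>0$ from $\Lambda<0$ gives the claim. □

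*Proof of Theorem 2.* Let $\mathcal R^\circ$ be the average of $e_{ij}$ over pairs. Lemma 7 gives $\mathcal R^\circ\le\mathcal R^\star$. The likelihood estimator is equivariant, so its risk is at least $\mathcal R^\star$. It suffices to prove (9) for that estimator and for $\mathcal R^\circ$.

Take $\psi=g/(1+ug)$, $\gamma>0$, and $D=D(\beta)$. By (13),

$$
\mathbb ED=m\gamma\Big\{2I(0)+\sum_{k\ne i,j}I(\beta_i-\beta_k)\Big\}.
$$

On $[-\Delta,\Delta]$, the function $I$ lies in $[\rho/2,\rho/\kappa]$ and is $C\rho$-Lipschitz. Under $P_u$, the function $\psi(\cdot,u)$ has mean zero and variance $I(u)$. Together with (19), these facts verify the moment conditions of Lemma 6 with $\Gamma=NJ_i^\star$ and $V=2NJ_i^\star$.

Since $\mathbb E\nabla G(\beta)=-\beta$, Lemmas 5 and 6 with $\varepsilon=\sqrt{L/M}$ prove the claim for the estimator.

Next, for either sign of $\gamma$,

$$
\Lambda/\gamma=\mathsf D[f], \tag{20}
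$$

where $f_k$ is the average of $\psi(\cdot,u)$ over $u$ between $\beta_j-\beta_k$ and $\beta_i-\beta_k$, and $f_j$ is its average between $-\gamma$ and $\gamma$. These functions differ from those defining $D$ by at most $C|\gamma|g^2$. For $\gamma>0$, (14) gives

$$
|\Lambda/\gamma-D|\le C\gamma(\sqrt{ML}+M\gamma)\quad\text{w.h.p.} \tag{21}
$$

If $\gamma\le C_1\sqrt{L/M}$, Lemma 6 applies to $Y=\Lambda$ and gives the required lower bound on $e_{ij}$. Otherwise $\Phi(-z)\le e^{-L}$ for large $C_1$, and that lower bound is trivial. The upper bound on $\mathcal R^\circ$ follows from the one for the estimator. □

## C Proof of Corollary 3

*(a)* Summing over the two retained tails gives

$$
r=\frac{2(K-h+1)}{K+1},\qquad a=\frac2{K+1}\sum_{U=h}^K\frac{2U-K}{K+2}=\frac{rh}{K+2}.
$$

In particular, $a\ge r/3$ and $\int Z^2d\mu=r$. Since $Z^2=W^2=W$ and $ZW=Z$,

$$
\operatorname{Var}_u(Z-TW)=r(1-2T\alpha u+T^2)-r^2(\alpha u-T)^2=r\{1-\alpha^2u^2+(1-r)(\alpha u-T)^2\}.
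$$

This proves (10).

*(b)* By symmetry, $I(u)=\int g^2/(1-u^2g^2)\,d\mu$, which is increasing and convex in $u^2$. Put $q_\omega(y)=y^2/(1-\omega y^2)$. Jensen's inequality and (10) give

$$
J_i^\star\ge\int q_{\omega_i}(g)\,d\mu,\qquad J_i(h)\le r\,q_{\omega_i}(\alpha).
$$

The number $\alpha$ is the mean of $|g|$ over retained records, and $q_{\omega_i}$ is strictly convex. Thus $rq_{\omega_i}(\alpha)\le\int Wq_{\omega_i}(g)\,d\mu$, strictly if $h<K$. If $h=K\ge3$, a discarded record has $g\ne0$. In both cases $J_i(h)<J_i^\star$.

For the second inequality, put $\omega=\omega_i(K+1)^2/(K+2)^2<1$. Let $\mathsf I_\omega=\frac12\int_{-1}^1q_\omega(y)\,dy$, and let $\mathsf M_\omega$ be its midpoint approximation with $K+1$ equal cells. The preceding display becomes

$$
J_i(h)/J_i^\star\le2(1-t_h)q_\omega(t_h)/\mathsf M_\omega.
$$

For $p\ge2$ and $t\in[0,1]$,

$$
2(1-t)t^p\le\frac2{p+1}\Big(\frac p{p+1}\Big)^p\le\frac89\cdot\frac1{p+1}.
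$$

Applying this to each term of $q_\omega(t)=\sum_{k\ge0}\omega^kt^{2k+2}$ bounds the numerator by $\frac89\mathsf I_\omega$. The numerator is also at most $2t_h^2/(1+t_h)\le1$.

Choose $\omega_0<1$ with $\mathsf I_{\omega_0}=9/8$, and put $\omega'=\min\{\omega,\omega_0\}$. The numerator is then at most $\frac89\mathsf I_{\omega'}$. Since $q_{\omega'}''$ is uniformly bounded, $\mathsf M_\omega\ge\mathsf M_{\omega'}\ge\mathsf I_{\omega'}-CK^{-2}$. As $\mathsf I_{\omega'}\ge1/3$, the second inequality follows for large $K$. For bounded $K$, it follows from the first.

Finally, $g^2/(1+g)=g-1+1/(1+g)$ and $1+g=2(U+1)/(K+2)$, so

$$
I(1)=\frac{K+2}{2(K+1)}\sum_{l=1}^{K+1}\frac1l-1. \tag{22}
$$

Thus $J_i^\star\le I(1)\le C\log K$. At $h^\star$, we have $r\ge1/2$ and $\alpha\ge1/3$, and the denominator of (10) is at most $5$. This proves the third inequality.

*(c)* The scores converge to a vector with two values. For that vector, (7) is solved by a two-valued $\bar\theta$ with $T_{ik}=\alpha(\beta_i-\beta_k)$. The solution of (7) is bounded and unique, hence continuous in $\beta$. Therefore $J_1(h)$ and $J_1^\star$ tend to the values in (11). Every summand of (6) other than that of the pair $(1,2)$ tends to zero. Theorems 1 and 2 give the limiting risks.

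As $K\to\infty$, the first expression in (11) is uniformly approximated by $2t^2(1-t)/(1-\omega t^2)$ at $t=h/K$. Its derivative has the sign of $\omega t^3-3t+2$. This cubic decreases on $[0,1]$, is positive at $2/3$, and is negative at $1$, which identifies the limiting maximizer. A given $t\in(2/3,1)$ is obtained from $\omega=(3t-2)/t^3\in(0,1)$. Lastly, the first value in (11) is at most $1$ because $\alpha\le t_h$, while (22) gives $I(1)\ge\frac12\log K-1$. □

## D Proof of Theorem 4

### D.1 Estimating the weights

Replacing $(g,\beta)$ by $(g/\|g\|_\infty,\|g\|_\infty\beta)$ changes neither the data law nor the target order. In proving (a), we may therefore assume $\|g\|_\infty=1$ and $\Delta\le1-\kappa$. We may also assume that $n$ exceeds a large constant, since the claim is otherwise trivial. Note that $|\mathcal X_+|\le1/\kappa$. Put

$$
S=\sqrt m\,\|\beta\|_2,\qquad \eta=\|\widehat g-g\|_\infty,\qquad \phi_x(y)=\mathbf 1\{y=x\}-\mathbf 1\{y=-x\}.
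$$

**Lemma 8** (Accuracy of the learned weights)**.** *For all $t\ge1$,*

$$
\mathbb P\big[\eta>C(1+S^{-2})\sqrt{t/n}\,\big]\le Ce^{-t}.
$$

*Proof.* Since $\eta\le1$, we may assume that $(1+S^{-2})\sqrt{t/n}$ is small. In particular, $t\le n$.

Let $\mathsf E$ have one column $e_i-e_j$ for each unit with $i<j$. Then $\mathsf E\mathsf E^\top=N\Pi$, where $\Pi$ is the centering projection. Hence $\mathsf E^\top\mathsf E/N$ is a projection of rank $n-1$ with diagonal entries $2/N$. Let $H$ be this matrix with its diagonal removed, so that $\|H\|_{\rm op}\le1$ and $\|H\|_F^2\le n$.

For $x\in\mathcal X_+$, let $y_x$ be the vector of values of $\phi_x$ over units. Put $y=\sum_xy_x$ and $\nu_x=\|y_x\|_2^2$. Since $B=\mathsf Ey$ and $y_x^\top y=\nu_x$,

$$
\nu_xA(x)=N\,y_x^\top Hy.
$$

We have $\mathbb Ey_x=w_x\mathsf E^\top\beta$, where $w_x=2\mu(x)g(x)$. Also $\bar w=\sum_xw_x\in[2\kappa,1]$ and $\|\mathsf E^\top\beta\|_2^2=nS^2$. Since $H$ has zero diagonal,

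$$
\mathbb E[y_x^\top Hy]=(1-2/N)\,w_x\bar w\,nS^2.
$$

Expand $y_x$ and $y$ around their means. Hoeffding's inequality bounds the two linear terms by $CS\sqrt{nt}$, except with probability $Ce^{-t}$. For the remaining term we use the Hanson–Wright inequality (Rudelson & Vershynin, 2013): if $\xi$ has independent centered coordinates bounded by a constant, then

$$
|\xi^\top H\xi-\mathbb E\xi^\top H\xi|\le C(\|H\|_F\sqrt t+\|H\|_{\rm op}t)
$$

except with probability $2e^{-t}$. Applying it to the centered versions of $y_x+y$ and $y_x-y$ bounds the bilinear term by $C\sqrt{nt}$.

The count $\nu_x$ is binomial, and equals $2\mu(x)m\binom n2\{1+O(\sqrt{t/n})\}$ except with probability $2e^{-t}$. Combining these estimates,

$$
A(x)=\frac{(N-2)\bar w\,nS^2}{m\binom n2}\Big\{g(x)+O\big((1+S^{-2})\sqrt{t/n}\big)\Big\}.
$$

The prefactor is positive and cancels in (3). Rounding adds at most $1/n$. □

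### D.2 The upper bound

Let $\log(2n)\le L\le n^{1/6}$. Fix a pair with $\gamma>0$, and put $\zeta=\gamma\sqrt N$. Let $D=D(\beta)$ be the contrast for the true $g$, as in Appendix B, and define $Y=N^{-1/2}\sum_{x\in\mathcal X_+}|\mathsf D[\phi_x]|$. By (14) and (20),

$$
\mathbb EY^2+\mathbb E(\Lambda/\zeta)^2\le C(1+\zeta^2),\qquad Y\le C(\sqrt L+\zeta)\ \text{ w.h.p.} \tag{23}
$$

Consider a fixed possible value $\tilde g$ of (3) with $\tilde\eta=\|\tilde g-g\|_\infty\le c_0$, where $c_0$ is a small constant. Since $\|\tilde g\|_\infty=1$, its criterion is regular with $2\kappa N\le M\le N$. For $|u|\le\Delta$, its derivative $\tilde\psi$ satisfies

$$
\int\tilde\psi(\cdot,u)\,dP_u=u\int\frac{\tilde g(g-\tilde g)}{1+u\tilde g}\,d\mu=O(\Delta\tilde\eta),
$$

$$
\tilde\psi-\psi=\frac{\tilde g-g}{(1+u\tilde g)(1+ug)}=\tilde g-g+O(\Delta\tilde\eta).
$$

The first identity allows Lemma 5 with $\bar\theta=\beta$ and $\varepsilon=\sqrt{L/M}+\Delta\tilde\eta$. By the second identity and (14) with $w=1$, the resulting contrast is w.h.p.

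$$
D+\mathsf D[\tilde g-g]+O\big(\Delta\tilde\eta(\sqrt{NL}+N\gamma)\big).
$$

Moreover, $|\mathsf D[\tilde g-g]|\le\tilde\eta\sqrt N\,Y$. There are at most $(n+1)^{1/\kappa}$ values of $\tilde g$, so these statements hold for all of them simultaneously. Consequently, w.h.p., if $\eta\le c_0$, then the fitted difference of our method has the sign of $D/\sqrt N+\xi$, where

$$
|\xi|\le\eta Y+C(\sqrt{L/n}+\Delta\eta)(\sqrt L+\zeta). \tag{24}
$$

*Case $S\ge1$.* Lemma 8 gives $\eta\le C\sqrt{L/n}\le c_0$ w.h.p. By (23) and (24), Lemma 6 applies with $\varepsilon=C\sqrt{L/n}$ and the moments computed in Appendix B. Averaging over pairs and using Theorem 2, we obtain

$$
\mathcal R(\widehat{\mathcal A};\beta)\le(1+CL^{3/2}n^{-1/2})\,\mathcal R^\star(\beta)+Ce^{-L}.
$$

The choice $L=n^{1/6}$ proves (a). The choice $L=\log(2n)$ gives the smaller additive bound stated after the theorem.

*Case $S<1$.* Take $L=\log(2n)$. We have $\Delta\le2S$, and the average of $\zeta^2$ over pairs is $2nS^2/(n-1)\le4S^2$. Lemma 8 gives

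$$
\bar\eta=(\mathbb E\eta^2)^{1/2}\le C\min\{1,n^{-1/2}S^{-2}\}.
$$

We claim that the misordering probability of the pair exceeds $e_{ij}$ by at most

$$
C\zeta\big\{\bar\eta(1+\zeta+S\sqrt L)+L/\sqrt n\big\}+1/n. \tag{25}
$$

Suppose first that $\zeta>C_1\sqrt L$, with $C_1$ large. Then w.h.p. $D/\sqrt N\ge c\zeta$, and $\eta\le c_0$ implies $|\xi|\le C(c_0+\sqrt{L/n})\zeta<c\zeta$. The misordering probability is thus at most $\bar\eta/c_0+1/n$, which proves (25).

Suppose now that $\zeta\le C_1\sqrt L$. By (21), $\Lambda/\zeta=D/\sqrt N+O(L/\sqrt n)$ w.h.p. Hence, outside an event of probability $1/n$, (24) shows that $\mathcal D\cap\{\eta\le c_0\}$ implies

$$
|\Lambda|\le\zeta\big(\eta Y+CS\eta\sqrt L+CL/\sqrt n\big).
$$

On $\{\eta>c_0\}$, we have $|\Lambda|\le\eta|\Lambda|/c_0$. Our rule is equivariant, and $\tanh(|\Lambda|/2)\le\min\{1,|\Lambda|\}$. Lemma 7, the Cauchy–Schwarz inequality, and (23) now give (25).

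Averaging (25) over pairs yields

$$
\mathcal R(\widehat{\mathcal A};\beta)-\mathcal R^\circ\le C\big(\bar\eta S+\bar\eta S^2\sqrt L+L/\sqrt n\big)\le Cn^{-1/4},
$$

because $\min\{S,n^{-1/2}/S\}\le n^{-1/4}$ and $\bar\eta S^2\le Cn^{-1/2}$. At least half of the pairs have $\zeta^2\le8$, so Theorem 2 gives $\mathcal R^\star\ge c$. Since $\mathcal R^\circ\le\mathcal R^\star$, the additive bound implies (a). □

### D.3 The lower bound

Constants in this subsection depend on $K$. Both judges have uniform $\mu$. Their tilts are $g_1(x)=x/(K+2)$ and $g_2(x)=\mathbb E(2Q-1)^3$, where $Q\sim\mathrm{Beta}(U+1,K-U+1)$ and $x=2U-K$. The beta moment formula shows that $g_2$ is an odd polynomial of degree exactly three. It is positive for margins $x>0$, since the beta density at $q>1/2$ then exceeds its value at $1-q$. There are $K+1\ge4$ records, so $g_1$ and $g_2$ are linearly independent.

By symmetrization, assume that $\mathcal A$ is equivariant. Let $\sigma_1,\dots,\sigma_n$ be independent and uniform on $[-1,1]$, and put

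$$
\beta=\frac{b}{\sqrt N}\,\Pi\sigma,\qquad b=c_1n^{-1/4},\qquad 0<c_1\le1.
$$

The scores are almost surely distinct, and $\Delta\le2/\sqrt N\le1/2$ for large $N$. Let $\mathbb Q_l$ be the joint law of $\sigma$, the data, and the output under judge $l\in\{1,2\}$. Let $\mathbb Q_0$ be the law of the data and output when all records have distribution $\mu$.

*The judges are hard to distinguish.* Let $\sigma'$ be an independent copy of $\sigma$, and put $\rho_l=\int g_l^2d\mu\le1$. Under $\mathbb Q_0$, the marginal likelihood ratio of the data for judge $l$ has second moment

$$
\mathbb E\prod_{i<j}\Big\{1+\frac{b^2\rho_l}{N}(\sigma_i-\sigma_j)(\sigma_i'-\sigma_j')\Big\}^m\le\mathbb E\exp(b^2\rho_l\,\sigma^\top\Pi\sigma')\le e^{nb^4/2}=e^{c_1^4/2}. \tag{26}
$$

The second inequality is Hoeffding's lemma, conditional on $\sigma$.

*The judges often favor opposite orders.* Fix $i<j$. Under $\mathbb Q_0$, the vector $(\mathsf D[g_1],\mathsf D[g_2])/\sqrt{2N}$ is a sum of independent centered terms of size $O(N^{-1/2})$. Its covariance is the nonsingular Gram matrix of $g_1,g_2$. By the central limit theorem, there is $p>0$ such that

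$$
\mathcal E=\{\mathsf D[g_1]>2\sqrt N,\ \mathsf D[g_2]<-2\sqrt N\}
$$

has $\mathbb Q_0(\mathcal E)\ge p$ for all large $N$. Using (26), choose $c_1$ so that both marginal data laws are within total variation $p/8$ of the null data law.

Let $\mathcal E_1$ be the part of $\mathcal E$ on which the rule places $j$ above $i$, and let $\mathcal E_2=\mathcal E\setminus\mathcal E_1$. Then $\mathbb Q_1(\mathcal E_1)+\mathbb Q_2(\mathcal E_2)\ge3p/4$.

*These events incur excess error.* Under judge $l$, the functions in (20) differ from $g_l$ by $O(\Delta)$. Since $N\gamma^2\le N\Delta^2\le4$, (14) gives $\mathbb E(\Lambda/\gamma-\mathsf D[g_l])^2\le C$ conditionally on $\sigma$. Thus, for large $N$, each of the events

$$
|\Lambda/\gamma-\mathsf D[g_l]|>\sqrt N\qquad\text{and}\qquad|\sigma_i-\sigma_j|<p/8
$$

has $\mathbb Q_l$-probability at most $p/8$. Remove them from $\mathcal E_l$. The two remaining events have probabilities summing to at least $p/4$. On each, $\mathcal D$ occurs and $|\Lambda|\ge|\gamma|\sqrt N\ge bp/8$.

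Apply Lemma 7 and average over pairs, over $\sigma$, and over the two judges. For some judge and some $\beta$,

$$
\mathcal R(\mathcal A;\beta)-\mathcal R^\circ\ge\frac p8\tanh\frac{bp}{16}\ge2cn^{-1/4}.
$$

Finally, Appendix B with $L=\log(2N)$ gives $\mathcal R^\star-\mathcal R^\circ\le C(\log N)^{3/2}N^{-1/2}$. For $N\ge N_0$, this is at most $cN^{-1/4}\le cn^{-1/4}$, which proves (b). □
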